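\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\Y}{\boldsymbol{Y}^{(n)}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\wh}[1]{\widehat{#1}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\sf On Elementary Theory for BART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Additive Regression Trees (BART) model a regression surface as a sum of random step functions. Ro\v{c}kov\'a and Saha showed that the BART posterior concentrates at a near-minimax rate around a H\"older function when the splitting probability decays geometrically with depth. Their proof combines a general testing theorem with sieves, entropy bounds for forests, a random walk bound on tree sizes and approximation by $k$-$d$ trees. We give a short, self-contained proof that uses none of these. It bounds one moment, of order $3/4$, of the numerator in Bayes' formula. The step heights contribute a chi-squared moment generating function, and the partitions contribute an exponential series. The proof covers the whole parameter range of the original theorem and does not need its assumption of a regular design.
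\end{abstract}

\section{Bayesian Forests and Their Theory}

The BART method of \citet{cgm10} is among the most widely used tools of Bayesian regression. A basic guarantee for such a method is that its posterior shrinks around the true regression function nearly as fast as any estimator can. This paper is about how little is needed to prove that guarantee.

\citet{rp20} (henceforth RP) obtained near-minimax rates for trees and forests under priors that are uniform on partitions of a given size. \citet{rs19} (henceforth RS) did the same for the branching process prior of BART, with geometrically decaying splitting probabilities. Both papers verify the entropy, prior mass and sieve conditions of \citet{gv07}. The same three-part scheme underlies the extensions to anisotropic functions by \citet{jr23} and to rotated trees by \citet{hj26}. Prior mass alone suffices for the fractional posteriors studied by \citet{ly18}, but these use a tempered likelihood. \citet{cr21} exploit the wavelet structure of a single dyadic tree, which is not available for a sum of overlapping trees.

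Here we prove the main theorem of RS (Theorem 7.1 of the arXiv version, whose numbering we use) directly from Bayes' formula. Our starting point is an idea of \citet{w04} and \citet{wlp07}: sieves can be replaced by a sum of fractional powers of prior masses. The closest general result we know is Corollary 3.3 of \citet{z06}, and \citet{x08} treats non-iid data. Such sums are usually taken over a cover of the model by small sets. We sum instead over tree ensembles, and handle each ensemble in one step with the projection bound familiar from Gaussian model selection \citep{bm01,gvz20}. With the power $3/4$, the resulting sum is $\exp\{O((np)^{1/3})\}$, which is small enough for every H\"older exponent $\nu\le1$. Only a prior mass bound remains, and a dyadic partition supplies it for any design.

Section \ref{sec:setup} describes the model and the prior. Section \ref{sec:moments} bounds the posterior by two moments. Section \ref{sec:gw} sums over trees, and Section \ref{sec:prior} establishes prior concentration. The theorem is stated in Section \ref{sec:main}, discussed in Section \ref{sec:disc} and proved in Section \ref{sec:proof}. No proof relies on a result from the cited papers.

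\section{Trees and Forests}\label{sec:setup}

We observe $\Y=(Y_1,\dots,Y_n)'$ at fixed inputs $\x_i\in[0,1]^p$, where
$$
Y_i=f_0(\x_i)+\xi_i,\qquad \xi=(\xi_1,\dots,\xi_n)'\sim\mathcal N(0,I_n).
$$
We write $\E$ for expectation under this law $\P_{f_0}^{(n)}$, $|\cdot|$ for the Euclidean norm, and $\|f\|_n^2=n^{-1}\sum_i f(\x_i)^2$.

A {\sl tree} $\mT$ is a finite binary tree (its {\sl shape}) with a splitting rule at each internal node. A rule divides the node into $\{x_j\le c\}$ and $\{x_j>c\}$, where $c\in\{x_{1j},\dots,x_{nj}\}$, so there are at most $np$ rules. The $K(\mT)$ leaves partition $[0,1]^p$. An {\sl ensemble} $\mE=(\mT_1,\dots,\mT_T)$, whose $t^{th}$ tree has leaves $\Omega_{t1},\dots,\Omega_{tK^t}$, supports the forests
$$
f(\x)=\sum_{t=1}^T\sum_{k=1}^{K^t}\beta_{tk}\,\mathbb I(\x\in\Omega_{tk}).
$$
Fix a minimal leaf size $b\ge1$, for instance $b=1$. A rule is {\sl valid} at a node if its threshold is attained by a design point in the node and each child receives at least $b$ design points. A tree is valid if its root is split and all its rules are valid. We assume that a valid tree exists. For $b=1$ this says only that the $\x_i$ are not all equal.

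\subsection{The Prior on Partitions and Step Heights}

The $T$ trees are independent, so $\pi(\mE)=\prod_t\pi(\mT_t)$. Each is grown from the root $[0,1]^p$, which has depth $0$. A node of depth $d$ splits with probability
$$
p_{split}=\alpha^{d},\qquad 1/n\le\alpha<1/2 .
$$
Its direction and then its threshold are drawn uniformly from those available, and a node with no available rule stays a leaf. Conventions on availability vary. We use only that valid rules are available, so that each has probability at least $1/(np)$. The tree is finite almost surely, because the expected number of nodes at depth $d$ is at most $2^d\alpha^{d(d-1)/2}\to0$. Given $\mE$, the step heights $\beta_{tk}$ are iid $\mathcal N(0,1/T)$. It is convenient to put
$$
\lambda=\log_2(1/\alpha),\qquad\text{so that}\qquad 1<\lambda\le\log_2n .
$$

\subsection{Restricting the Support}

RS confine this prior to $\delta$-valid ensembles. We need no restriction, but we allow one so that both versions are covered.

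\begin{definition}\label{def:rep}
An ensemble {\sl represents} a tree $\mT$ if each of its members is $\mT$ or a pruning of $\mT$ that keeps the root split, and each leaf of $\mT$ is a leaf of some member. A set $\mV$ of ensembles is {\sl admissible} if every valid tree is represented by an ensemble in $\mV$.
\end{definition}

Since $(\mT,\dots,\mT)$ represents $\mT$, the set of all ensembles is admissible. So is the set of $\delta$-valid ensembles. RS take this notion from a preprint of RP without restating it, and we read it as follows. The trees respect the minimal leaf size, and the incidence matrix between the cells of the overlaid partition and the leaves has no nonzero singular value below order $n^{-\delta/2}$. For $(\mT,\dots,\mT)$ this matrix is $[I\ \cdots\ I]$, with singular values $\sqrt T$. Definition \ref{def:rep} also accommodates the device of RS, who form $1$-valid ensembles by cutting branches off one tree.

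From now on $\Pi$ is the BART prior restricted to an admissible set $\mV$. We do not renormalize it, since the normalizing constant cancels in the posterior. Thus $\Pi$ has total mass at most one, and $\pi$ always denotes unrestricted probabilities.

\section{The Posterior Through Two Moments}\label{sec:moments}

Let $u_f=(f(\x_i)-f_0(\x_i))_{i=1}^n$, so that $|u_f|^2=n\|f-f_0\|_n^2$. Bayes' formula reads
$$
\Pi(A\mid\Y)=\frac{N(A)}{D},\qquad N(A)=\int_A\e^{\langle\xi,u_f\rangle-|u_f|^2/2}\,\dd\Pi,
$$
where $D$ is the same integral over the whole parameter space. Our first lemma removes the denominator by the usual application of Jensen's inequality \citep[cf.][Lemma 8.1]{ggv00}.

\begin{lemma}\label{lem:den}
Let $B_\rho=\{\|f-f_0\|_n\le\rho\}$ have positive prior mass. Then, for any event $A$,
$$
\big[\E\,\Pi(A\mid\Y)\big]^2\le\frac{\e^{n\rho^2}}{\Pi(B_\rho)}\;\E\big[N(A)^{3/4}\big].
$$
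\end{lemma}

\begin{proof}
Since $N(A)/D\le1$, we have $N(A)/D\le(N(A)/D)^{3/8}$. By Cauchy--Schwarz, the left side is therefore at most $\E[N(A)^{3/4}]\,\E[D^{-3/4}]$. Let $\bar u$ be the prior mean of $u_f$ given $B_\rho$. It is nonrandom and $|\bar u|^2\le n\rho^2$. Jensen's inequality gives $D\ge\Pi(B_\rho)\,\e^{\langle\xi,\bar u\rangle-n\rho^2/2}$, and so
\[
\E[D^{-3/4}]\le\Pi(B_\rho)^{-3/4}\,\e^{(9/32+3/8)n\rho^2}\le\e^{n\rho^2}/\Pi(B_\rho).\qedhere
\]
\end{proof}

The second lemma takes the place of tests and covering numbers.

\begin{lemma}\label{lem:num}
For any $r>0$,
$$
\E\big[N(B_r^c)^{3/4}\big]\le4\,S^T\e^{-nr^2/16},\qquad\text{where}\quad S=\sum_{\mT}\pi(\mT)^{3/4}\,4^{K(\mT)}.
$$
\end{lemma}

\begin{proof}
Let $P_\mE$ be the orthogonal projection of $\R^n$ onto the span of $f_0$ and the leaf indicators of $\mE$, all evaluated at the design points. Its rank is at most $1+\sum_tK^t$. If $f$ is supported on $\mE$, then
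$$
\langle\xi,u_f\rangle=\langle P_\mE\xi,u_f\rangle\le\tfrac35|P_\mE\xi|^2+\tfrac5{12}|u_f|^2 .
$$
As $|u_f|^2>nr^2$ on $B_r^c$, it follows that
$$
N(B_r^c)\le\e^{-nr^2/12}\sum_\mE\pi(\mE)\,\e^{\frac35|P_\mE\xi|^2}.
$$
Now use $(\sum a_j)^{3/4}\le\sum a_j^{3/4}$ and $\E\,\e^{\frac9{20}\chi^2_k}=10^{k/2}\le4^k$ to obtain
\[
\E\big[N(B_r^c)^{3/4}\big]\le\e^{-nr^2/16}\sum_\mE\pi(\mE)^{3/4}\,4^{1+\sum_tK^t}=4\,S^T\e^{-nr^2/16}.\qedhere
\]
\end{proof}

\section{Summing Over Galton-Watson Trees}\label{sec:gw}

The sum $S$ involves a single tree. To bound it, we number the nodes layer by layer, as RS do, and then count shapes.

\begin{lemma}\label{lem:trees}
The prior probability $\pi_m$ that a tree has exactly $m$ splits satisfies
\begin{equation}\label{eq:size}
\pi_m\le\pi_m^{1/\lambda}\le 8^m/m!\,.
\end{equation}
Consequently, $S\le\exp\{155\,(np)^{1/3}\}$.
\end{lemma}

\begin{proof}
Fix a shape with $m$ internal nodes, of depths $d_1\le\dots\le d_m$. Fewer than $2^{d+1}$ nodes have depth at most $d$, so $2^{-d_i}\le2/i$. The shape thus has probability at most $\prod_i\alpha^{d_i}\le(2^m/m!)^\lambda$. The number of shapes is a Catalan number, which is at most $4^m$. Since $\lambda>1$, this proves \eqref{eq:size}.

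There are at most $(4np)^m$ trees with $m$ splits. By H\"older's inequality, their values of $\pi(\mT)^{3/4}$ add up to at most $(4np)^{m/4}\pi_m^{3/4}$. With $z=128\,(4np)^{1/3}$ we get
$$
S\le\sum_{m\ge0}4^{m+1}(4np)^{m/4}\Big(\frac{8^m}{m!}\Big)^{3/4}
=4\sum_{m\ge0}2^{-m}\Big(\frac{z^m}{m!}\Big)^{3/4}\le8\,\e^{3z/4}.
$$
Finally, $\log8+96\cdot4^{1/3}<155$.
\end{proof}

\section{Prior Concentration for Any Design}\label{sec:prior}

Nothing has been assumed about $f_0$ so far. We now impose the conditions of RS: for fixed $0<\nu\le1$, $L<\infty$ and $T$,
\begin{equation}\label{eq:ass}
|f_0(\x)-f_0(\x')|\le L|\x-\x'|^\nu,\qquad\|f_0\|_\infty\lesssim\log^{1/2}n,\qquad p\lesssim\log^{1/2}n .
\end{equation}
Constants below depend only on $\nu,L,T,b$ and the constants implicit in \eqref{eq:ass}. Define
$$
h=\Big(\frac{\lambda\log n}{n}\Big)^{1/(2\nu+p)},\qquad\rho_n=p^{\nu/2}h^\nu .
$$
We approximate $f_0$ on dyadic cubes, as in dyadic CART \citep{d97}. Moving cuts onto a set of permitted split points is also the approach of \citet{jr23}. Here the move costs nothing, because $\|\cdot\|_n$ sees only how a cut divides the design points.

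\begin{lemma}\label{lem:mass}
Under \eqref{eq:ass} there is a constant $C$ such that $\Pi(B_{C\rho_n})\ge\e^{-Cn\rho_n^2}$ for all large $n$.
\end{lemma}

\begin{proof}
Put $s=\lfloor\log_2(1/h)\rfloor$ and $K=2^{sp}$. Since $h\to0$, for large $n$ we have
\begin{equation}\label{eq:K}
s\ge1,\qquad2^{-s}\le2h,\qquad K\le h^{-p}=\frac{nh^{2\nu}}{\lambda\log n}\le n .
\end{equation}

{\sl The approximating tree.} Halve $[0,1]^p$ along each coordinate in turn, $s$ times over. This gives a binary tree of depth $sp$ that ends in $K$ cubes of diameter $\sqrt p\,2^{-s}$. Pass the design points down this tree, treating each cut as follows.
\begin{itemize}
\item If at least $b$ of the arriving points fall on each side, keep the cut. Lower its threshold to the largest value taken by the points on its lower side. The points are divided as before, and the rule is now valid.
\item Otherwise, omit the cut and send all arriving points to a side that holds at least half of them. This misroutes fewer than $b$ points, and none if $b=1$.
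\end{itemize}
The retained cuts form a tree $\wh\mT$ whose leaves correspond to the cubes that receive points. On each leaf, let $\wh f$ equal the value of $f_0$ at the center of that cube. If no cut was retained, split the root by any valid rule and leave $\wh f$ unchanged. In either case $\wh\mT$ is valid and has depth at most $sp$. All but at most $bK$ design points lie in the cube that they reach, so by \eqref{eq:K}
$$
\|\wh f-f_0\|_n^2\le L^2p^\nu\big(2^{-2s\nu}+bK/n\big)\le(4+b)L^2\rho_n^2 .
$$

{\sl Its prior mass.} Let $\wh\mE\in\mV$ represent $\wh\mT$. (For the unrestricted prior, take $T$ copies.) Each member has at most $K$ leaves and fewer than $K$ internal nodes. An internal node splits with probability at least $\alpha^{sp}=K^{-\lambda}\ge n^{-\lambda}$ and draws its rule with probability at least $1/(np)$. A leaf has positive depth, so it stays a leaf with probability at least $1/2$. Hence
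$$
\pi(\wh\mE)\ge(2p\,n^{1+\lambda})^{-TK}.
$$
Write $\wh f$ as a forest on $\wh\mE$ by giving one occurrence of each leaf of $\wh\mT$ its height under $\wh f$, and all other leaves the height zero. Under the prior, each step height falls within $1/(T\sqrt n)$ of this target with probability at least
$$
\sqrt{2/(\pi Tn)}\;\e^{-T(\|f_0\|_\infty+1)^2/2}\ge n^{-C_1}
$$
for a constant $C_1$. When all of them do, $\|f-\wh f\|_n\le n^{-1/2}\le\rho_n$. For $C\ge1+L\sqrt{4+b}$ we conclude from \eqref{eq:K} that
\[
-\log\Pi(B_{C\rho_n})\le TK\log\big(2p\,n^{1+\lambda+C_1}\big)\lesssim K\lambda\log n\le n\rho_n^2 .\qedhere
\]
\end{proof}

\section{Posterior Concentration}\label{sec:main}

We can now state the result. Its second part contains Theorem 7.1 of RS, which is asserted for regular designs as $n,p\to\infty$. (The exponent of $\varepsilon_n$ is printed there with $\alpha$ in place of $\nu$. We use the rate defined in their Section 3.)

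\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}. Take the BART prior of Section \ref{sec:setup} with $T$ fixed and $p_{split}=\alpha^d$ for $1/n\le\alpha<1/2$, either unrestricted or restricted to an admissible set.
\begin{enumerate}
\item[(a)] There is a constant $M$ such that, for all large $n$,
$$
\E\,\Pi\big(\|f-f_0\|_n>M\rho_n\mid\Y\big)\le\e^{-n\rho_n^2}.
$$
\item[(b)] Let $\varepsilon_n=n^{-\nu/(2\nu+p)}\log^{1/2}n$. If $p\ge2$, and in particular if $p\to\infty$, then $\rho_n\lesssim\varepsilon_n$ and, for any $M_n\to\infty$,
$$
\Pi\big(\|f-f_0\|_n>M_n\,\varepsilon_n\mid\Y\big)\to0\quad\text{in $\P_{f_0}^{(n)}$-probability.}
$$
The same holds for $p=1$ if $\alpha$ is fixed or $\nu\le1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

The same lemmas recover Corollary 7.1 of RS, which says that the posterior avoids oversized trees.

\begin{corollary}\label{cor:size}
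In the setting of Theorem \ref{thm:main}, let $k_n=\lceil C'n\rho_n^2/(\lambda\log n)\rceil$ for a large constant $C'$. Then
$$
\E\,\Pi\big(\max_tK^t>k_n\mid\Y\big)\to0 .
$$
In the cases covered by part (b), $k_n\lesssim n^{p/(2\nu+p)}$.
\end{corollary}

\begin{proof}
Let $A=\{\max_tK^t>k_n\}$. We have $k_n\ge(n/(\lambda\log n))^{1/3}$, so \eqref{eq:size} gives, for large $n$,
$$
\Pi(A)\le T\Big(\sum_{m\ge k_n}\frac{8^m}{m!}\Big)^\lambda\le T\big[\e^8(8\e/k_n)^{k_n}\big]^\lambda\le Tn^{-\lambda k_n/4}\le T\e^{-C'n\rho_n^2/4}.
$$
By Jensen's inequality and Fubini's theorem, $\E[N(A)^{3/4}]\le\Pi(A)^{3/4}$. The first claim now follows from Lemmas \ref{lem:den} and \ref{lem:mass} once $3C'/16>C^2+C$. The second follows from $\rho_n\lesssim\varepsilon_n$ and $\lambda>1$.
\end{proof}

\begin{remark}
The factor $\lambda$ in $\rho_n$ arises because a split at depth $d$ costs $\alpha^d$. The display in the proof of Lemma 6.1 of RS charges $\alpha$ per split, and the difference matters when $\alpha$ decreases with $n$. Part (b) shows that their rate survives for all $p\ge2$.

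For $p=1$, which lies outside their limit $p\to\infty$, some proviso is necessary. Take $\nu=1$, $\alpha=1/n$, $x_i=i/n$ and $f_0(x)=x$. Then $k_n\asymp1/\rho_n$. By Corollary \ref{cor:size}, the posterior concentrates on forests that are constant on each of $J\lesssim1/\rho_n$ blocks of consecutive design points. If the blocks have sizes $n_1,\dots,n_J$, then
$$
\|f-f_0\|_n^2\ge\sum_{j=1}^J\frac{n_j^3-n_j}{12\,n^3}\ge\frac{J^{-2}-n^{-2}}{12}\gtrsim\rho_n^2\asymp\varepsilon_n^2\log^{1/3}n .
$$
So in this example the rate $\rho_n$ is exact and the rate $\varepsilon_n$ fails. RP (after their Corollary 4.1) and \citet{hj26} use leaf counts in a similar way.
\end{remark}

\section{Discussion}\label{sec:disc}

Three observations account for the brevity of the argument. First, Lemma \ref{lem:num} sees an ensemble only through the dimension of the space that it spans. The overlap between trees, the conditioning of the map from step heights to fitted values, and the tails of the step heights all drop out, and no entropy bound is needed. Second, the sum $S$ runs over trees of every size at once, so there is no sieve to choose and no complement to control. Third, a cut can be moved to an observed value without changing how it divides the data. This replaces the $k$-$d$ tree and removes the regularity assumption that came with it.

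The proof uses Gaussian errors of known variance, as RS do. It also uses the geometric decay of $p_{split}$, which produces the factorial in \eqref{eq:size}. We make no claim about the polynomially decaying probabilities of \citet{cgm10}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

(a) Apply Lemma \ref{lem:den} with $\rho=C\rho_n$ and $A=B_{M\rho_n}^c$. Lemmas \ref{lem:num}, \ref{lem:trees} and \ref{lem:mass} then give
$$
\big[\E\,\Pi(A\mid\Y)\big]^2\le4\exp\Big\{155\,T(np)^{1/3}+\Big(C^2+C-\frac{M^2}{16}\Big)n\rho_n^2\Big\}.
$$
Because $\nu\le1$, for large $n$ we have
$$
n\rho_n^2\ge n^{p/(2+p)}\ge(np)^{1/3}.
$$
The last step is an equality for $p=1$, and follows from $p\le\sqrt n$ for $p\ge2$. A large enough constant $M$ therefore makes the bound at most $\e^{-2n\rho_n^2}$.

\medskip\noindent
(b) Since $n\rho_n^2\to\infty$, part (a) and Markov's inequality reduce the claim to the boundedness of
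$$
\frac{\rho_n^2}{\varepsilon_n^2}=\frac{p^\nu(\lambda\log n)^{2\nu/(2\nu+p)}}{\log n}.
$$
As $\lambda\le2\log n$ and $\nu\le1$, this ratio is at most $2p\,(\log n)^{4/(2+p)-1}$. That is at most $12$ for $2\le p\le6$, and at most $2p/\log^{1/2}n\lesssim1$ for $p>6$. For $p=1$, the ratio is $O(\log^{-1/3}n)$ when $\alpha$ is fixed, and at most $\sqrt2$ when $\nu\le1/2$. \qed

\end{document}
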